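\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,algorithm,algpseudocode,xspace}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CONES}{\textsf{CONES}\xspace}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Dimension, Curvature, and Optimal Movement\\
for a Fixed Objective over Evolving Feasible Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In convex optimization with nested evolving feasible sets (\CONES), a learner pays a fixed objective on each of $T$ rounds and must stay inside a shrinking convex subset of $\R^d$. Sarkar and Chakrabartty proved that, for strongly convex objectives, the least movement compatible with nonpositive regret has order $\sqrt{\log T}$ when all other parameters are held fixed. We determine this movement up to a universal constant, simultaneously in the dimension $d\ge2$, the horizon $T$, the Lipschitz constant $G$, the diameter $D$, the curvature $\mu\ge0$, and the regret allowance $R\ge0$.

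For example, let $R=0$ and $T\ge2d$, and let $\kappa=G/(\mu D)$ be at most polynomial in $T/d$. The optimal movement then has order
\[
 D\sqrt d\,\min\bigl\{\sqrt{\kappa\log(T/d)},\ \log(T/d)\bigr\}.
\]
Thus the costs of dimension and horizon multiply, and the factor $\sqrt\kappa$ in the earlier upper bound is avoidable when the curvature is small. Without strong convexity, constant regret is possible with $O(D\sqrt d\log T)$ movement, whereas nonpositive regret requires $\Omega(DT)$.

One algorithm attains the optimum in every regime without knowing $G$, $D$, or $\mu$. It chases sublevel sets whose threshold decays within each phase. The lower bound applies to randomized algorithms and to every smooth objective near a point of nonzero gradient. For $R>0$, the optimal movement can also be attained with polynomially many projection and first-order queries.
\end{abstract}

\section{Introduction}
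\label{sec:intro}

A decision that is optimal today may be ruled out by a constraint that arrives tomorrow. Re-optimizing after each new constraint keeps the objective as small as possible, but it can require large and frequent changes of the decision. When changes are expensive, one would like to know how much of this movement is necessary.

The \CONES model of Krishna, Balasundaram, and Vaze \cite{KBV} makes the question precise. A convex objective $f$ is given. Convex sets $S_1\supseteq\cdots\supseteq S_T$ arrive one at a time, and the learner answers each with a point $x_t\in S_t$. Its regret compares $\sum_t f(x_t)$ with the cost of playing the best point of $S_T$ throughout. Its movement is the length of the path $x_1,\ldots,x_T$.

Let $f$ be $G$-Lipschitz and $\mu$-strongly convex on a domain of diameter $D$. Sarkar and Chakrabartty \cite[Theorem~4.2]{SC} obtain nonpositive regret with movement
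\begin{equation}
\label{eq:old}
 O\Bigl(\rho_d\sqrt{GD\log(eT)/\mu}\Bigr),
\end{equation}
where $\rho_d$ is the competitive ratio of nested convex-body chasing. They also prove a lower bound of $\Omega(\sqrt{\log T})$ for one quadratic in the plane \cite[Theorem~4.4]{SC}. Chen, Liang, and Wang \cite{CLW} have since shown that $\rho_d=O(\sqrt d)$. Two gaps remain. The known lower bounds give only the sum $\sqrt d+\sqrt{\log T}$, while \eqref{eq:old} is a product. Also, \eqref{eq:old} deteriorates polynomially as $\mu\to0$, and no lower bound explains this. We close both gaps by finding the minimax movement for all values of the parameters.

\paragraph{The main algorithmic idea.}
When the constrained optimum rises by $\Delta$ at round $r$, the benchmark becomes more expensive on every past round. The learner gains a credit of about $r\Delta$. Our algorithm spends this credit on a fixed schedule: on round $t>r$, it tolerates an excess objective value proportional to
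\[
 \Delta\cdot\frac rt\sqrt{\frac r{t-r}}.
\]
The tolerances sum to $O(r\Delta)$, so the credit pays for them. They decrease with $t$, so the tolerated feasible points form nested sets that a single chaser can follow. A phase ends only when no tolerated point is left.

The tolerance is largest just after round $r$. To end a phase quickly, the adversary must therefore raise the optimum by much more than $\Delta$. Each phase consumes either a share of the logarithmic time range or a share of the logarithmic value range. Counting the phases that these two resources can pay for gives the upper bound. The lower bound shows that the adversary can realize this count.

\subsection{Results}
\label{sec:results}

Fix integers $d,T\ge2$ and put $\bar d:=\min\{d,T\}$. Logarithms are natural. For $\kappa,Z\in(0,\infty]$, define
\begin{equation}
\label{eq:LN}
\begin{gathered}
 L:=\log\bigl(e+\min\{T/d,Z\}\bigr),\qquad
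 \Lambda:=\log\bigl(e+\min\{\kappa,Z\}\bigr),\\
 N:=L+\frac{\Lambda}{\log(e+\Lambda/L)},
\end{gathered}
\end{equation}
with $N=\infty$ if $\Lambda=\infty$, and set
\begin{equation}
\label{eq:Phi}
 \Phi(\kappa,Z):=\min\Bigl\{\sqrt{\kappa\bar dL},\ \ \sqrt d\,N,\ \ \sqrt{TN},\ \ T\Bigr\}.
\end{equation}
Here $L$ measures the time range, $\Lambda$ measures the value range, and $N$ is the resulting number of expensive phases. A positive number divided by zero is read as $\infty$.

\paragraph{The minimax movement.}
Let $\M^\star$ be the least worst-case expected movement of a randomized algorithm whose expected terminal regret is always at most $R$. Section~\ref{sec:model} gives the formal definition.

\begin{theorem}[Minimax movement in \CONES]
\label{thm:main}
There are universal constants $c,C>0$ such that, for all $d,T\ge2$, $G,D>0$, $0\le\mu\le2G/D$, and $R\ge0$,
\[
 cD\,\Phi\Bigl(\frac G{\mu D},\frac{GDT}R\Bigr)
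 \le \M^\star\le
 CD\,\Phi\Bigl(\frac G{\mu D},\frac{GDT}R\Bigr).
\]
The upper bound is attained by a deterministic algorithm whose regret is at most $R$ on every prefix.
\end{theorem}

The condition $\mu\le2G/D$ loses nothing. Along a segment, the slope of $f$ stays in $[-G,G]$ and increases at rate at least $\mu$, so the domain has diameter at most $2G/\mu$.

\paragraph{Strongly convex objectives.}
Write $\kappa=G/(\mu D)$. Suppose $T\ge2d$, $\kappa\le(T/d)^{O(1)}$, and $0\le R\le GDT^\gamma$ for a fixed $\gamma<1$. Then $L$ and $N$ both have order $\log(T/d)$, and
\[
 \M^\star=\Theta\!\left(\min\left\{\sqrt{\frac{dGD\log(T/d)}\mu},\ \ D\sqrt d\,\log(T/d)\right\}\right).
\]
For arbitrary $\kappa$, the inequality $N\le L+\Lambda$ gives nonpositive regret with movement $O(D\sqrt d\log(e\kappa T))$. Compared with \eqref{eq:old}, the dependence on $\kappa$ falls from a square root to a logarithm.

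\paragraph{General convex objectives.}
For $\mu=0$, regret $GD$ is compatible with movement $O(D\sqrt d\log T)$. For $\mu=R=0$, the optimal movement is $\Theta(DT)$. This settles the general convex case, which was left open in \cite{KBV}. Table~\ref{tab:rates} compares four regimes with the earlier upper bounds.

\begin{table}[t]
\centering
\caption{Orders of movement for $G=D=1$, $2\le d\le\sqrt T$, and fixed $\gamma\in[0,1)$. The first three earlier bounds combine \cite{SC} with \cite{CLW}; in the third row, a quadratic of curvature $R/T$ is first added to $f$. The fourth is trivial. The earlier lower bound in each row is $\sqrt d+\sqrt{\log T}$ \cite{FL,SC}.}
\label{tab:rates}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Curvature & Regret & Earlier upper bound & Theorem~\ref{thm:main} (tight)\\
\midrule
$1\le\kappa\le\log T$ & $0\le R\le T^\gamma$ & $\sqrt{\kappa d\log T}$ & $\sqrt{\kappa d\log T}$\\
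$\log T\le\kappa\le T^{O(1)}$ & $R=0$ & $\sqrt{\kappa d\log T}$ & $\sqrt d\log T$\\
$\mu=0$ & $R=T^\gamma$ & $\sqrt{dT^{1-\gamma}\log T}$ & $\sqrt d\log T$\\
$\mu=0$ & $R=0$ & $T$ & $T$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{A lower bound for every smooth objective.}
The lower bound does not rely on a specially designed function. Theorem~\ref{thm:lower} proves it for any convex objective that is $\beta$-smooth on a small ball around a point of nonzero gradient. The radius of the ball, the gradient norm, and $\beta$ take the roles of $D$, $G$, and $\mu$. Whenever these two triples agree up to constants, our algorithm is optimal up to a constant for that particular objective.

\paragraph{Projection and first-order queries.}
Sarkar and Chakrabartty ask whether their dependence on the dimension survives when exact minimization and exact access to the sets are replaced by weaker queries. We give a positive answer for \CONES with $R>0$. Theorem~\ref{thm:oracle} attains the movement of Theorem~\ref{thm:main} with $O(T^3(1+GD/R)^2)$ projection and first-order queries, in every dimension.

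\section{Related work}
\label{sec:related}

\paragraph{Convex optimization with nested feasible sets.}
For smooth strongly convex objectives, the \textsc{Frugal} algorithm of \cite{KBV} has nonpositive regret and, in fixed dimension, $O(\log T)$ movement. For convex objectives, the Level Set Projection algorithm of the same paper has regret $O(T^\gamma)$ and movement $O(T^{1-\gamma})$. Its \textsc{Gap-Frugal} algorithm reaches constant regret and $O(\log^2T)$ movement on a restricted class of inputs. We take three ideas from that work: treating a rise of the optimum as a budget, restricting play to sublevel sets, and allowing a small additive tolerance.

The closest work is \cite{SC}. From it we take the use of a chaser restarted at constrained minimizers, the charge of $\sqrt{\Delta/\mu}$ for a value increase $\Delta$, and the Cauchy--Schwarz summation over logarithmically many time intervals. That algorithm raises its threshold during a phase and resets when a cumulative-loss test fails. Ours lowers the threshold and has no loss test. The decaying schedule and the growth estimate that it produces (Lemma~\ref{lem:growth}) are the new ingredients of the upper bound. We do not address the results of \cite{SC} on linear growth or on constrained online convex optimization.

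\paragraph{Convex-body chasing.}
Friedman and Linial \cite{FL} posed the chasing problem and proved an $\Omega(\sqrt d)$ lower bound using faces of a cube. For nested requests, the upper bound was reduced in \cite{BBEKU,ABCGL,BKLLS} to $O(\sqrt{d\log d})$ and in \cite{CLW} to $O(\sqrt d)$. We use the last result as a black box. With the chaser of \cite{BKLLS} in its place, in the form stated in \cite[Theorem~3.5]{SC}, our upper bounds would lose a factor $O(\sqrt{\log d})$. The lower bounds use no chasing theorem.

\paragraph{Access used by the algorithms.}
Section~\ref{sec:cones} works in the exact model of \cite{SC}. Section~\ref{sec:oracle} replaces the requests by outer approximations built from cuts, as in level methods \cite{LNN}. Bounding the number of cuts by the movement of a chaser is an idea that also underlies the bundle method of Mart\'inez-Rubio and Guzm\'an \cite{MG}.

\paragraph{Organization.}
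Section~\ref{sec:setup} fixes the model and prepares the chaser. Section~\ref{sec:cones} proves both halves of Theorem~\ref{thm:main}. Section~\ref{sec:oracle} treats the query model, and Section~\ref{sec:conclusion} lists what remains open.

\section{Model and a geometric tool}
\label{sec:setup}

All norms are Euclidean, and $\Pi_K$ is the projection onto a closed convex set $K$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\subsection{Convex optimization with nested evolving feasible sets}
\label{sec:model}

An objective is a continuous convex function $f$ on a compact convex set $X\subseteq\R^d$. A request sequence consists of nonempty compact convex sets $X\supseteq S_1\supseteq\cdots\supseteq S_T$. The learner knows $f$ and chooses $x_t\in S_t$ after seeing $S_1,\ldots,S_t$. Let $u_t$ be a minimizer of $f$ on $S_t$, chosen by any fixed rule. The values $v_t:=f(u_t)$ are nondecreasing. Put
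\[
 \Reg_t:=\sum_{\tau=1}^tf(x_\tau)-tv_t,
 \qquad
 \M_T:=\sum_{t=2}^T\|x_t-x_{t-1}\|.
\]
A randomized algorithm \emph{has regret $R$} if $\E[\Reg_T]\le R$ on every fixed request sequence. We define
\[
 \M^\star:=\sup_{(X,f)}\ \inf_{\text{algorithms with regret }R}\ \sup_{S_1,\ldots,S_T}\E[\M_T].
\]
The outer supremum ranges over domains of diameter at most $D$ and objectives that are $G$-Lipschitz and $\mu$-strongly convex. The value $\mu=0$ means ordinary convexity.

Let $\omega(\Delta):=\min\{D,\sqrt{2\Delta/\mu}\}$, with $\omega\equiv D$ when $\mu=0$. The standard inequality $f(x)-v_r\ge\frac\mu2\|x-u_r\|^2$ for $x\in S_r$ (see \cite[Lemma~3.3]{SC}) gives
\begin{equation}
\label{eq:omega}
 \|x-u_r\|\le\omega\bigl(f(x)-v_r\bigr),\qquad x\in S_r.
\end{equation}

\subsection{The rate function}

For $y\ge0$ and $\lambda>0$, write
\[
 \psi(y):=1+\frac y{\log(e+y)},
 \qquad
 \nu(\lambda,\Lambda):=\lambda\psi(\Lambda/\lambda)=\lambda+\frac\Lambda{\log(e+\Lambda/\lambda)}.
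\]
Thus $N=\nu(L,\Lambda)$.

\begin{lemma}[Elementary properties of the rate]
\label{lem:rate}
\leavevmode
\begin{enumerate}
\item[(a)] For every $y\ge0$, $\frac12(1+y)\le\psi(y)\log(e\psi(y))\le3(1+y)$.
\item[(b)] The functions $\nu$ and $\Phi$ are nondecreasing in each argument. For $A\ge1$, we have $\nu(A\lambda,A\Lambda)=A\nu(\lambda,\Lambda)$ and $\Phi(A\kappa,AZ)\le A\Phi(\kappa,Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=\log(e+y)\ge1$. Then $y+2s\ge s^2$. This is clear for $s\le2$, and for $s>2$ it follows from $y=e^s-e\ge s^2-e$. Hence $\psi^2=1+y(y+2s)/s^2\ge1+y$. Also $\psi\le1+y$. Therefore $\sqrt{e+y}\le e\psi\le(e+y)^2$, that is, $s/2\le\log(e\psi)\le2s$. Since $\psi s=s+y$ lies between $1+y$ and $\frac32(1+y)$, part (a) follows.

The function $\psi$ is increasing because $\log(e+y)>y/(e+y)$. The two expressions for $\nu$ then show that it is monotone and homogeneous, and monotonicity of $\Phi$ follows. Multiplying $\kappa$ and $Z$ by $A$ adds at most $\log A\le A-1$ to each of $L,\Lambda\ge1$. So $L$, $\Lambda$, and $N$ grow by a factor of at most $A$, as does each term of \eqref{eq:Phi}.
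\end{proof}

\subsection{Nested convex-body chasing}

\begin{theorem}[Euclidean nested chasing; {\cite[Theorem~1.1]{CLW}} with $p=2$]
\label{thm:clw}
There are a universal constant $C_0$ and a deterministic online algorithm with the following guarantee. Started at any point $y_0=a\in\R^d$ and given nonempty closed convex sets $K_1\supseteq K_2\supseteq\cdots$, it outputs $y_i\in K_i$ such that, for every $n$,
\[
 \sum_{i=1}^n\|y_i-y_{i-1}\|\le C_0\sqrt d\,\dist(a,K_n).
\]
\end{theorem}

Some of our phases have far fewer than $d$ rounds, and they should cost less than $\sqrt d$. We therefore use a \emph{two-stage chaser}. Started at $a$, it answers its first $d$ requests with $y_i=\Pi_{K_i}(a)$. It passes all later requests to the algorithm of Theorem~\ref{thm:clw}, also started at $a$.

\begin{lemma}[Two-stage chasing]
\label{lem:chaser}
Let $C_1:=C_0+2$. For every $n\ge1$ and $b\in K_n$, the two-stage chaser satisfies
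\[
 \sum_{i=1}^n\|y_i-y_{i-1}\|\le C_1\sqrt{\min\{n,d\}}\,\|a-b\|,
 \qquad y_0=a.
\]
\end{lemma}

\begin{proof}
For $i\le d$, the projection inequality $\ip{a-y_{i-1}}{y_i-y_{i-1}}\le0$ gives
\begin{equation}
\label{eq:pythagoras}
 \|y_i-y_{i-1}\|^2\le\|y_i-a\|^2-\|y_{i-1}-a\|^2.
\end{equation}
The squared steps of the first stage thus sum to at most $\|a-b\|^2$. By Cauchy--Schwarz, its length is at most $\sqrt{\min\{n,d\}}\|a-b\|$. If $n>d$, route the step from $y_d$ to $y_{d+1}$ through $a$. The return to $a$ costs at most $\|a-b\|$, and the second stage costs at most $C_0\sqrt d\|a-b\|$.
\end{proof}

\section{CONES: optimal movement for a fixed objective}
\label{sec:cones}

We first bound the regret of the algorithm and the cost of one phase. We then sum over the phases, and finally show that no algorithm does better.

\subsection{Chasing under a decaying threshold}

Algorithm~\ref{alg:main} has one parameter $\eta\ge0$. It remembers the last reset time $r$ and the increase $\Delta$ of the optimum during the preceding phase. On round $t>r$, its threshold is
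\begin{equation}
\label{eq:level}
 \ell_t:=v_r+\frac{\Delta\,r^{3/2}}{8t\sqrt{t-r}}+\frac\eta{2\sqrt t}.
\end{equation}

\begin{algorithm}[ht]
\caption{Sublevel-set chasing with a decaying threshold}
\label{alg:main}
\begin{algorithmic}[1]
\Require Objective $f$, parameter $\eta\ge0$
\State Observe $S_1$ and play $x_1\gets u_1$.
\State Set $r\gets1$ and $\Delta\gets0$, and start the two-stage chaser at $u_1$.
\For{$t=2,\ldots,T$}
 \State Observe $S_t$. Compute $u_t$, $v_t$, and the threshold $\ell_t$ in \eqref{eq:level}.
 \If{$v_t\le\ell_t$}
  \State Give $K_t:=S_t\cap\{x:f(x)\le\ell_t\}$ to the chaser and play its response.
 \Else
  \State Play $x_t\gets u_t$, set $\Delta\gets v_t-v_r$ and then $r\gets t$, and restart the chaser at $u_t$.
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Between resets, $\ell_t$ is nonincreasing. The sets $K_t$ are therefore nested, and each contains $u_t$.

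Let $1=r_0<r_1<\cdots<r_m\le T$ be the reset times. For $1\le k\le m$, phase $k$ consists of the rounds $r_{k-1}+1,\ldots,r_k$. Its length and value increase are
\[
 n_k:=r_k-r_{k-1},\qquad \Delta_k:=v_{r_k}-v_{r_{k-1}}.
\]
Put $\Delta_0:=0$. The reset at $r_k$ means that
\begin{equation}
\label{eq:reset}
 \Delta_k>\frac{\Delta_{k-1}\,r_{k-1}^{3/2}}{8r_k\sqrt{n_k}}+\frac\eta{2\sqrt{r_k}}.
\end{equation}

\begin{lemma}[The credit pays for the thresholds]
\label{lem:regret}
Algorithm~\ref{alg:main} satisfies $\Reg_t\le\eta\sqrt t$ for every $t\le T$.
\end{lemma}

\begin{proof}
Let $r(\tau)$ be the last reset time not exceeding $\tau$, and let $r(t)=r_k$. At a reset, $f(x_\tau)=v_{r(\tau)}$. On any other round, $f(x_\tau)\le\ell_\tau$. Since
\[
 \sum_{j\ge1}\frac1{(r+j)\sqrt j}\le\int_0^\infty\frac{ds}{(r+s)\sqrt s}=\frac\pi{\sqrt r},
\]
summing \eqref{eq:level} gives
\[
 \sum_{\tau=1}^t\bigl(f(x_\tau)-v_{r(\tau)}\bigr)\le\frac\pi8\sum_{i=1}^kr_i\Delta_i+\eta\sqrt t.
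\]
On the other hand, $v_{r_k}-v_{r(\tau)}$ is the sum of those $\Delta_i$, $i\le k$, with $r_i>\tau$. Hence
\[
 \sum_{\tau=1}^t\bigl(v_t-v_{r(\tau)}\bigr)\ge\sum_{i=1}^k(r_i-1)\Delta_i\ge\frac12\sum_{i=1}^kr_i\Delta_i,
\]
because $r_i\ge2$ for $i\ge1$. Subtract the second estimate from the first and use $\pi/8<1/2$.
\end{proof}

\begin{lemma}[Movement within the phases]
\label{lem:phase}
If $V\ge v_T-v_1$, then Algorithm~\ref{alg:main} satisfies
\[
 \M_T\le C_1\sqrt{\bar d}\,\omega(V)+3C_1\sum_{k=1}^m\sqrt{\min\{n_k,d\}}\;\omega(\Delta_k).
\]
\end{lemma}

\begin{proof}
Fix $k$ and write $r=r_{k-1}$ and $s=r_k$. By \eqref{eq:omega}, $\|u_t-u_r\|\le\omega(\Delta_k)$ for $r\le t\le s$. Let $P$ be the length of the path $x_r,\ldots,x_{s-1}$. If $s>r+1$, the last request of the phase contains $u_{s-1}$, and Lemma~\ref{lem:chaser} gives
\[
 P\le C_1\sqrt{\min\{n_k,d\}}\;\omega(\Delta_k).
\]
If $s=r+1$, then $P=0$. The reset costs $\|x_{s-1}-u_s\|\le P+\omega(\Delta_k)$. So the phase costs at most $2P+\omega(\Delta_k)$. For any rounds after $r_m$, apply Lemma~\ref{lem:chaser} with $b=u_T$.
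\end{proof}

\subsection{Summing over the phases}

What remains is an inequality about sequences of numbers. We state it separately because Section~\ref{sec:oracle} uses it again. Fix $\kappa,Z\in(0,\infty]$, and let $L,\Lambda,N$ be given by \eqref{eq:LN}.

\begin{definition}[Reset record]
\label{def:record}
A reset record consists of integers $1=r_0<\cdots<r_m\le T$ and positive numbers $\Delta_1,\ldots,\Delta_m$ with sum at most $1$ such that, for $1\le k\le m$,
\begin{equation}
\label{eq:record}
 \Delta_k>\frac{\Delta_{k-1}\,r_{k-1}^{3/2}}{8r_k\sqrt{n_k}}+\frac1{2Z}\sqrt{\frac T{r_k}}.
\end{equation}
Here $n_k=r_k-r_{k-1}$ and $\Delta_0=0$. The weight of phase $k$ is $w_k:=\min\{1,\sqrt{2\kappa\Delta_k}\}$.
\end{definition}

The first lemma shows that many resets in a short time force the increments to grow faster than geometrically.

\begin{lemma}[Growth of the increments]
\label{lem:growth}
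In a reset record, let $1\le j-p<j\le m$ and $\lambda\ge\log(r_j/r_{j-p})$. Then
\[
 \Delta_{j-p}\le e^{3\lambda/2}\Bigl(\frac{64\lambda}p\Bigr)^{p/2}\Delta_j.
\]
\end{lemma}

\begin{proof}
Put $\xi_k=\log(r_k/r_{k-1})$, so that $n_k/r_k=1-e^{-\xi_k}\le\xi_k$. The first term in \eqref{eq:record} gives
\[
 \Delta_{k-1}\le8\Bigl(\frac{r_k}{r_{k-1}}\Bigr)^{3/2}\sqrt{\frac{n_k}{r_k}}\,\Delta_k
 \le e^{3\xi_k/2}\sqrt{64\xi_k}\,\Delta_k.
\]
Multiply these inequalities for $j-p<k\le j$. The $p$ numbers $\xi_k$ have sum at most $\lambda$, so their product is at most $(\lambda/p)^p$.
\end{proof}

\begin{lemma}[Phases ending in one time window]
\label{lem:window}
In a reset record, let $I\subseteq\{1,\ldots,m\}$ be a set of phases whose endpoints $r_k$ lie in an interval $[s,e^\lambda s]$, where $\lambda\ge1$.
\begin{enumerate}
\item[(a)] If $\lambda=1$, then $\sum_{k\in I}\sqrt{\Delta_k}\le C\bigl(\sum_{k\in I}\Delta_k\bigr)^{1/2}$.
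\item[(b)] If $\Lambda<\infty$, then $\sum_{k\in I}w_k\le C\nu(\lambda,\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $I\ne\emptyset$ and let $j=\max I$. For $\lambda=1$, Lemma~\ref{lem:growth} gives
\[
 \sum_{k\in I}\sqrt{\Delta_k}\le\sqrt{\Delta_j}\Bigl(1+e^{3/4}\sum_{p\ge1}(64/p)^{p/4}\Bigr).
\]
The series converges, which proves (a).

For (b), let $\psi=\psi(\Lambda/\lambda)$ and $p_0=64e^3\lambda\psi=64e^3\nu(\lambda,\Lambda)$. The phases $j-p$ with $0\le p<p_0$ contribute at most $p_0+1$. For $p\ge p_0$, we have $\log(p/(64\lambda))\ge2+\log(e\psi)$. By Lemma~\ref{lem:rate}(a),
\[
 \frac p2\log\frac p{64\lambda}\ge p+\frac{p_0}2\log(e\psi)\ge p+16e^3(\lambda+\Lambda).
\]
If also $j-p\in I$, then Lemma~\ref{lem:growth} and $\Delta_j\le1$ yield
\[
 \Delta_{j-p}\le e^{-p-\Lambda}\le\frac{e^{-p}}{\min\{\kappa,Z\}}.
\]
When $Z\le\kappa$, this contradicts the bound $\Delta_{j-p}>1/(2Z)$ from \eqref{eq:record}, so no such phase exists. When $\kappa<Z$, it gives $w_{j-p}\le\sqrt2e^{-p/2}$, and these weights sum to $O(1)$.
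\end{proof}

\begin{lemma}[Total cost of a reset record]
\label{lem:sum}
Every reset record satisfies
\[
 \Sigma:=\sum_{k=1}^m\sqrt{\min\{n_k,d\}}\;w_k\le C\Phi(\kappa,Z).
\]
\end{lemma}

\begin{proof}
We compare $\Sigma$ with each finite term of \eqref{eq:Phi}. The last is immediate: $\Sigma\le\sum_kn_k\le T$.

Call phase $k$ \emph{early} if $r_k\le d$, and \emph{late} otherwise. Since $\Delta_k\le1$, the second term in \eqref{eq:record} gives $T/r_k\le4Z^2$. With $W=\min\{T/d,Z\}$, every late phase therefore has
\[
 T/r_k\le\min\{T/d,4Z^2\}\le\max\{W,4W^2\}\le(e+W)^3=e^{3L}.
\]
So all late phases end in $[e^{-3L}T,T]$.

\paragraph{The term $\sqrt{\kappa\bar dL}$.}
The early phases have total length at most $\bar d$. By Cauchy--Schwarz, they contribute at most $\sum_{\text{early}}\sqrt{2\kappa n_k\Delta_k}\le\sqrt{2\kappa\bar d}$. Partition the late phases into at most $\lceil3L\rceil$ sets, each ending in a window with $\lambda=1$. Apply Lemma~\ref{lem:window}(a) to each set and Cauchy--Schwarz across the sets. This gives $\sum_{\text{late}}\sqrt{\Delta_k}\le C\sqrt L$. Since $\min\{n_k,d\}\le\bar d$, the late phases contribute at most $C\sqrt{\kappa\bar dL}$.

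\paragraph{The term $\sqrt{TN}$.}
Fix $s>0$. For $i\ge0$, let $I_i$ contain the phases with $e^{-i-1}s<r_k\le e^{-i}s$. Their lengths sum to at most $e^{-i}s$. By Lemma~\ref{lem:window}(b),
\[
 \sum_{k\in I_i}w_k^2\le\sum_{k\in I_i}w_k\le C\nu(1,\Lambda)\le CN.
\]
Cauchy--Schwarz within each $I_i$ now gives
\begin{equation}
\label{eq:prefix-sum}
 \sum_{k:\,r_k\le s}\sqrt{n_k}\,w_k\le C\sum_{i\ge0}\sqrt{e^{-i}sN}\le C\sqrt{sN}.
\end{equation}
Taking $s=T$ proves $\Sigma\le C\sqrt{TN}$.

\paragraph{The term $\sqrt d\,N$.}
By \eqref{eq:prefix-sum} with $s=d$, the early phases contribute at most $C\sqrt{dN}\le C\sqrt d\,N$. By Lemma~\ref{lem:window}(b) with $\lambda=3L$ and Lemma~\ref{lem:rate}(b), the late phases contribute at most $C\sqrt d\,\nu(3L,\Lambda)\le3C\sqrt d\,N$.
\end{proof}

\begin{theorem}[Upper bound]
\label{thm:upper}
Let $f$ be $\mu$-strongly convex, with $\mu\ge0$, on a domain of diameter at most $D$. Let $R\ge0$, and run Algorithm~\ref{alg:main} with $\eta=R/\sqrt T$. Then $\Reg_t\le R$ for all $t\le T$. For every positive $V\ge v_T-v_1$,
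\[
 \M_T\le CD\,\Phi\Bigl(\frac V{\mu D^2},\frac{VT}R\Bigr).
\]
If $f$ is $G$-Lipschitz, one may take $V=GD$.
\end{theorem}

\begin{proof}
The regret bound is Lemma~\ref{lem:regret}. Put $\kappa=V/(\mu D^2)$ and $Z=VT/R$. Dividing \eqref{eq:reset} by $V$ shows that the times $r_k$ and the numbers $\Delta_k/V$ form a reset record. Its weights are $\omega(\Delta_k)/D$. Lemma~\ref{lem:sum} thus bounds the sum in Lemma~\ref{lem:phase} by $CD\Phi(\kappa,Z)$. For the remaining term, $L,N\ge1$ gives
\[
 \sqrt{\bar d}\,\omega(V)=D\sqrt{\bar d}\min\{1,\sqrt{2\kappa}\}\le\sqrt2\,D\Phi(\kappa,Z).
\]
In the Lipschitz case, $v_T-v_1\le G\|u_T-u_1\|\le GD$.
\end{proof}

The quantities $V$, $D$, and $\mu$ appear only in the analysis. For $R=0$, the algorithm does not need $T$ either.

\subsection{A matching lower bound}

We begin with two reductions from \cite[Section~4.2]{SC}, whose short proofs we include.

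\begin{lemma}[Reduction to deterministic prefix guarantees]
\label{lem:mean}
Suppose a randomized algorithm has regret $R$. Then there is a deterministic algorithm that, on every request sequence, has $\Reg_t\le R$ for all $t\le T$ and moves no more than the randomized algorithm does in expectation.
\end{lemma}

\begin{proof}
Play the expected action of the randomized algorithm. It is feasible because $S_t$ is convex. By Jensen's inequality, neither the terminal regret nor the movement increases. Given a prefix $S_1,\ldots,S_t$, complete it by repeating $S_t$. Then $v_T=v_t$, and every added round costs at least $v_t$. Hence $\Reg_t\le\Reg_T\le R$.
\end{proof}

\begin{theorem}[Lower bound for every smooth objective]
\label{thm:lower}
Let $f$ be any convex objective on $X$. Suppose $X$ contains a ball with center $x^\circ$ and radius $D_0>0$ on which $f$ has a $\beta$-Lipschitz gradient. Suppose also that $G_0:=\|\nabla f(x^\circ)\|>0$ and $\beta D_0\le G_0/4$. For every randomized algorithm with regret $R\ge0$, there is a deterministic request sequence on which
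\[
 \E[\M_T]\ge cD_0\,\Phi\Bigl(\frac{G_0}{\beta D_0},\frac{G_0D_0T}R\Bigr).
\]
\end{theorem}

\paragraph{Proof idea and relation to the earlier lower bounds.}
The cube construction of \cite{FL} fixes the coordinates one at a time, each to a sign that the learner did not anticipate. It forces movement of order $\sqrt d$, but it uses up the coordinates and cannot be repeated. The planar constructions of \cite{KBV,SC} can be repeated, because they use tangent halfspaces and let the regret requirement force each move. However, each move there multiplies the available bound on the elapsed time by at least a constant factor.

We keep the whole cube feasible and charge for a wrong sign by raising the floor of the feasible set above it. The charge is the \emph{maximum} of the coordinate errors. A single wrong coordinate then incurs the full charge, while one further rise of the same order erases all the charges together. The entire cube argument can thus be repeated at the price that the planar construction pays for one move. The benchmark credit is counted as in \cite{SC}.

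\paragraph{Normalization.}
By Lemma~\ref{lem:mean}, we fix a deterministic algorithm with $\Reg_t\le R$ on every prefix. After a rigid motion and a rescaling of distances and values, we may assume that $x^\circ=0$, $D_0=G_0=1$, and $\nabla f(0)=(1,0,\ldots,0)$. Then $\beta\le1/4$, and the target is $c\Phi(\kappa,Z)$ with $\kappa=1/\beta$ and $Z=T/R$. We write points as $(z,y)\in\R\times\R^{d-1}$.

\begin{lemma}[Repeating the cube construction]
\label{lem:force}
Let $1\le q\le d-1$ be an integer and let $0<\varrho\le1/4$. Let $n_1,\ldots,n_J$ be positive multiples of $q$, and put $t_k:=1+n_1+\cdots+n_k$, with $t_0=1$. Let $h_1,\ldots,h_J>0$. Suppose that $t_J\le T$, that $\sum_kh_k\le1/8$, and that
\begin{equation}
\label{eq:force}
 \max\Bigl\{R,\ \beta\varrho^2t_k,\ \sum_{1\le i<k}t_ih_i\Bigr\}\le\frac{n_kh_k}{50},
 \qquad k=1,\ldots,J.
\end{equation}
Then some request sequence forces $\M_T\ge J\varrho\sqrt q/4$.
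\end{lemma}

\begin{proof}
Put $a=\varrho/\sqrt q$ and $Q=[-a,a]^q\times\{0\}^{d-1-q}$. Every $y\in Q$ has $\|y\|\le\varrho$.

\paragraph{Tangent floors.}
For $z\in[0,1/2]$, let $\phi(z)=f(z,0)$ and $g(z)=-\nabla_yf(z,0)/\phi'(z)$. On this segment, $\nabla f$ is within $1/8$ of $\nabla f(0)$. Hence $\phi'\in[7/8,9/8]$ and $\|g\|\le1/7$. The map $g$ is Lipschitz with constant at most $\beta(8/7+8/49)\le1/2$. For $1\le k\le J+1$, define
\[
 z_k:=3\sum_{i<k}h_i\le\frac38,
 \qquad
 F_k(y):=z_k+\ip{g(z_k)}y.
\]
On $Q$, we have
\begin{equation}
\label{eq:floors}
 F_1=0,\qquad F_{k+1}-F_k\ge3h_k(1-\varrho/2)\ge2h_k,\qquad F_{J+1}\le\frac38+\frac1{28}<\frac12.
\end{equation}
The tangent function of $f$ at $(z_k,0)$ is $\phi(z_k)+\phi'(z_k)(z-F_k(y))$. For $y\in Q$ and $F_k(y)\le z\le1/2$, convexity and smoothness therefore give
\begin{equation}
\label{eq:tangent}
 f(z,y)\ge\phi(z_k)+\frac78\bigl(z-F_k(y)\bigr),
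 \qquad
 f(F_k(y),y)\le\phi(z_k)+\beta\varrho^2.
\end{equation}

\paragraph{The request sequence.}
Let $S_1=[0,1/2]\times Q$, which lies in the unit ball. Stage $k$ consists of the rounds $t_{k-1}+1,\ldots,t_k$, divided into $q$ blocks of equal length. Just before block $j$, choose $\sigma_{k,j}\in\{-1,1\}$ so that the most recent action $(z,y)$ has $\sigma_{k,j}y_j\le0$. Throughout the block, present
\[
 \mathcal S_{k,j}:=\Bigl\{(z,y):\ y\in Q,\quad
 F_k(y)+h_k\max_{i\le j}\Bigl(1-\frac{\sigma_{k,i}y_i}a\Bigr)\le z\le\frac12\Bigr\}.
\]
After round $t_J$, repeat the last set. These sets are compact and convex, and they shrink within a stage. The maximum lies in $[0,2]$. By \eqref{eq:floors}, the lower boundary of $\mathcal S_{k,j}$ lies between $F_k$ and $F_{k+1}$. So the sets are nonempty and nested across stages as well.

The maximum vanishes at the vertex of $Q$ with $y_i=a\sigma_{k,i}$ for all $i\le q$. Thus \eqref{eq:tangent} gives $v_{t_k}\le\phi(z_k)+\beta\varrho^2$.

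\paragraph{Most signs must be followed.}
Call block $j$ of stage $k$ \emph{missed} if every action in it has $\sigma_{k,j}y_j\le a/2$. By \eqref{eq:tangent}, each action in stage $k$ costs at least $\phi(z_k)$, and each action in a missed block costs at least $\phi(z_k)+7h_k/16$. Likewise, each action in an earlier stage $i$ costs at least $\phi(z_i)$, and $x_1$ costs at least $\phi(z_1)$. Consequently,
\[
 \sum_{t\le t_{k-1}}\bigl(\phi(z_k)-f(x_t)\bigr)
 \le\sum_{1\le i<k}t_i\bigl(\phi(z_{i+1})-\phi(z_i)\bigr)
 \le4\sum_{1\le i<k}t_ih_i.
\]
If at least half the blocks of stage $k$ were missed, then \eqref{eq:force} would give
\[
 \Reg_{t_k}\ge\frac7{32}n_kh_k-\beta\varrho^2t_k-4\sum_{1\le i<k}t_ih_i
 \ge\Bigl(\frac7{32}-\frac5{50}\Bigr)n_kh_k>\frac{n_kh_k}{50}\ge R.
\]
This contradicts the prefix guarantee.

In a block that is not missed, $\sigma_{k,j}y_j$ goes from at most $0$ just before the block to more than $a/2$. The moves made on the rounds of that block have total length at least $a/2$. There are at least $Jq/2$ such blocks, so $\M_T\ge Jqa/4=J\varrho\sqrt q/4$.
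\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\Lambda<\infty$. Otherwise $\beta=R=0$ and $\Phi=T$. In that case we replace $R$ by a positive number so small that $N\ge T$, which preserves both the regret guarantee and the value of $\Phi$. Let $N_0$ be a sufficiently large universal constant.

\paragraph{Few phases: $N\le N_0$.}
Here $\Phi\le\sqrt{\bar d}\,N\le N_0\sqrt{\bar d}$, and the construction of \cite{FL} suffices. Let $q=\bar d-1$, $a=1/(4\sqrt q)$, and $S_1=\{0\}\times[-a,a]^q\times\{0\}^{d-1-q}$. On round $j+1$, for $j\le q$, fix the coordinate $y_j$ to whichever of $\pm a$ is farther from its value in the last action. Then keep the set unchanged. The movement is at least $qa=\sqrt q/4\ge c\Phi$.

\paragraph{Long stages of equal height: $N>N_0$ and $\Lambda<4L$.}
Now $N\le5L$, so $W:=\min\{T/d,Z\}=e^L-e$ is large. Choose
\[
\begin{gathered}
 q=d-1,\qquad J=\Bigl\lfloor\frac{\log W}{10}\Bigr\rfloor,\qquad h_k=h=\frac1{8J},\\
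 \varrho^2=\min\Bigl\{\frac1{16},\frac{\kappa h}{100}\Bigr\},\qquad
 n_k=101^{k-1}q\Bigl\lceil\frac T{q\sqrt W}\Bigr\rceil.
\end{gathered}
\]
Since $T/q\ge W\ge1$, we have $T/\sqrt W\le n_1\le2T/\sqrt W$. By induction, $t_k\le2n_k$. As $101^J\le\sqrt W$, it follows that $t_J\le4\cdot101^{J-1}T/\sqrt W\le T$.

For large $W$ we have $\sqrt W\ge400J$. The three parts of \eqref{eq:force} then follow from
\[
 R\le\frac TW\le\frac{n_1}{\sqrt W}\le\frac{n_kh}{50},
 \qquad
 \beta\varrho^2t_k\le\frac h{100}\cdot2n_k,
 \qquad
 \sum_{1\le i<k}t_i\le2\sum_{1\le i<k}n_i\le\frac{n_k}{50}.
\]
Since $J\ge cL$, Lemma~\ref{lem:force} gives $\M_T\ge c\sqrt d\min\{L,\sqrt{\kappa L}\}$. This is at least $c\Phi$ because $N\le5L$.

\paragraph{Short stages of growing height: $N>N_0$ and $\Lambda\ge4L$.}
In this case $L=\log(e+T/d)$, since otherwise $L=\log(e+Z)\ge\Lambda$. Also $N\le5\Lambda/4$, so $\Lambda$ is large. Put $\psi=N/L=\psi(\Lambda/L)$. Lemma~\ref{lem:rate}(a) gives
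\begin{equation}
\label{eq:entropy}
 N\log(e\psi)\le3(L+\Lambda)\le4\Lambda.
\end{equation}
We first choose $J$, $q$, and the stage lengths so that
\begin{equation}
\label{eq:lengths}
 \frac{\min\{N,T\}}{200}\le J\le\frac N{100},\qquad
 q\ge\min\Bigl\{\frac d2,\frac T{4J}\Bigr\},\qquad
 t_k\le2\psi^2n_k,\qquad t_J\le T.
\end{equation}

If $N>L^2$, take $J=\min\{\lfloor N/100\rfloor,T-1\}$ and $n_k=q=\min\{d-1,\lfloor(T-1)/J\rfloor\}$. Then $t_J=1+Jq\le T$. Moreover $\psi^2>N\ge J+1$, so $t_k\le\psi^2n_k$.

If $N\le L^2$, take $J=\lfloor N/100\rfloor$, $q=d-1$, and, recursively, $n_k=q\lceil t_{k-1}/(\psi q)\rceil$. Then $t_k\le(\psi+1)n_k\le2\psi^2n_k$, and $t_k+\psi q\le(1+1/\psi)(t_{k-1}+\psi q)$. Here $\psi\le L$, and $L\ge\sqrt{N_0}$ is large. Therefore
\[
 t_J\le2\psi q\,e^{J/\psi}\le2Ld\,e^{L/100}\le d(e^L-e)=T.
\]
This establishes \eqref{eq:lengths} in both cases.

Now let $\varrho=1/4$, $A=200\psi^2$, and $h_k=A^{k-J}/16$. The heights sum to at most $1/8$, and
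\[
 \sum_{1\le i<k}t_ih_i\le\frac{t_kh_k}{A-1}\le\frac{n_kh_k}{50}.
\]
By \eqref{eq:entropy}, $J\log A\le\frac6{100}N\log(e\psi)\le\Lambda/3$. Hence $h_k\ge e^{-\Lambda/3}/16$. By \eqref{eq:lengths},
\[
 T/n_k\le T/q\le\max\{2e^L,4J\}\le\max\{2e^{\Lambda/4},\Lambda\}\le e^{\Lambda/3}.
\]
For large $\Lambda$, these two estimates give the rest of \eqref{eq:force}:
\[
 \max\{R,\beta\varrho^2t_k\}\le\frac T{\min\{\kappa,Z\}}=\frac T{e^\Lambda-e}
 \le\frac{Te^{-2\Lambda/3}}{800}\le\frac{n_kh_k}{50}.
\]
Lemma~\ref{lem:force} and \eqref{eq:lengths} now yield
\[
 \M_T\ge\frac{J\sqrt q}{16}\ge c\min\{J\sqrt d,\sqrt{TJ}\}\ge c\min\{\sqrt d\,N,\sqrt{TN},T\}\ge c\Phi.
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper} with $V=GD$. For the lower bound, let $X$ be the ball of radius $D_0=D/16$ about the origin, and let
\[
 f(z,y)=\frac G2z+\frac\mu2\bigl(z^2+\|y\|^2\bigr).
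\]
Since $\mu D_0\le G/8$, this $\mu$-strongly convex function is $G$-Lipschitz on $X$. It satisfies the hypotheses of Theorem~\ref{thm:lower} with $x^\circ=0$, $G_0=G/2$, and $\beta=\mu$. With $\kappa=G/(\mu D)$ and $Z=GDT/R$, that theorem gives $\M^\star\ge cD\Phi(8\kappa,Z/32)$. By Lemma~\ref{lem:rate}(b), $\Phi(8\kappa,Z/32)\ge\Phi(\kappa,Z)/32$.
\end{proof}

\section{Oracle access: projections and subgradients}
\label{sec:oracle}

We now restrict how the learner sees the instance. It knows $d$, $T$, $G$, $D$, and $R$. On round $t$, it may ask for $\Pi_{S_t}(y)$ at any $y\in\R^d$. At any $x\in S_t$, it may ask for $f(x)$ and a subgradient of norm at most $G$. We count these queries. Computation on the answers, including running a chaser on a ball intersected with known halfspaces, is not counted.

\begin{theorem}[Optimal movement with polynomially many queries]
\label{thm:oracle}
In the setting of Theorem~\ref{thm:main}, let $R>0$. There is a deterministic algorithm that makes $O(T^3(1+GD/R)^2)$ queries in total, always plays $x_t\in S_t$, and satisfies
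\[
 \Reg_T\le R,\qquad \M_T\le CD\,\Phi\Bigl(\frac G{\mu D},\frac{GDT}R\Bigr).
\]
\end{theorem}

\begin{proof}
Rescale so that $G=D=1$. Put $\kappa=1/\mu\ge1/2$, $Z=T/R$, $\delta=\min\{1,R\}/(6T)$, and $\eta=R/(2\sqrt T)$.

\paragraph{Approximate minimizers.}
On round $t$, run $n=\lceil\delta^{-2}\rceil$ projected subgradient steps of size $\delta$, starting from $\Pi_{S_t}(0)$. By the standard estimate for this method, the best iterate $\hat u_t\in S_t$ has $f(\hat u_t)-v_t\le(1+n\delta^2)/(2n\delta)\le\delta$. The numbers $\hat v_t:=\max_{s\le t}f(\hat u_s)$ are nondecreasing, and
\[
 v_t\le f(\hat u_t)\le\hat v_t\le v_t+\delta.
\]
Compute the thresholds and resets of Algorithm~\ref{alg:main} from $(\hat u_t,\hat v_t)$ in place of $(u_t,v_t)$. On a round without a reset, $K_t=S_t\cap\{f\le\ell_t\}$ contains $\hat u_t$.

\paragraph{Chasing by cuts.}
In a phase that starts at $a=\hat u_r$, maintain a convex set $P$ and a reference point $y$. Initially, $P$ is the unit ball about $a$ and $y=a$. On a round $t$ without a reset, compute $p=\Pi_{S_t}(y)$ and proceed as follows.
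\begin{enumerate}
\item If $\|y-p\|>\delta$, intersect $P$ with $\{x:\ip{y-p}{x-p}\le0\}$.
\item Otherwise, if $f(p)>\ell_t+2\delta$, obtain a subgradient $g$ at $p$ and intersect $P$ with $\{x:f(p)+\ip g{x-p}\le\ell_t\}$.
\item Otherwise, play $x_t=p$ and end the round.
\end{enumerate}
After a cut, update $y$, recompute $p$, and repeat. During the first $d$ rounds of the phase, the update is $y\gets\Pi_P(a)$. At the start of round $r+d+1$, return $y$ to $a$ and start the chaser of Theorem~\ref{thm:clw} there. From then on, the update gives $P$ to that chaser and takes its response.

\paragraph{The number of queries.}
Every cut made on round $t$ contains $K_t$. The sets $K_t$ are nested within the phase, so $\hat u_t\in P$ and $\dist(a,P)\le1$ throughout round $t$. Each new halfspace is at distance more than $\delta$ from the current $y$. For a cut of the second kind, this holds because the halfspace is at distance more than $2\delta$ from $p$.

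Every cut therefore moves $y$ by more than $\delta$. By \eqref{eq:pythagoras}, the first $d$ rounds of a phase contain at most $\delta^{-2}$ cuts. Later rounds exist only if $d<T$, and by Theorem~\ref{thm:clw} they contain at most $C_0\sqrt d/\delta\le C_0\delta^{-2}$ cuts. So every round terminates, and the total number of queries is $O(T\delta^{-2})$.

\paragraph{Regret.}
We have $f(x_t)\le\hat v_t$ at resets and $f(x_t)\le\ell_t+2\delta$ otherwise. The proof of Lemma~\ref{lem:regret}, applied to the sequence $\hat v_t$, gives
\[
 \sum_{t=1}^Tf(x_t)\le T\hat v_T+\eta\sqrt T+2\delta T\le Tv_T+\frac R2+3\delta T\le Tv_T+R.
\]

\paragraph{Movement.}
Let $y_t=\hat u_t$ at a reset, and let $y_t$ be the final reference point on any other round. Since $\|x_t-y_t\|\le\delta$, the movement exceeds the length of $(y_t)$ by at most $2\delta T\le1\le\Phi(\kappa,Z)$. Within a phase, the first $d$ points $y_t$ are projections of $a$ onto nested sets. The later ones are visited in order by a chaser started at $a$. The proof of Lemma~\ref{lem:chaser} therefore applies, with $n$ counting rounds and with $b=\hat u_t$ for the last round $t$ considered.

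Take a completed phase from $r$ to $s$, and let $\hat\Delta=\hat v_s-\hat v_r$. The reset gives $\hat\Delta>R/(4T)\ge\delta$. For $r\le t\le s$, we have $\hat u_t\in S_r$ and $f(\hat u_t)\le\hat v_s\le v_r+2\hat\Delta$. By \eqref{eq:omega},
\[
 \|\hat u_t-\hat u_r\|\le2\omega(2\hat\Delta)\le3\omega(\hat\Delta).
\]
In the unfinished phase, these distances are at most $1=\omega(1)$. Thus Lemma~\ref{lem:phase} holds for $(y_t)$, with $V=1$, the increments $\hat\Delta_k$, and an extra factor $3$.

The increments sum to at most $1$, because every $\hat v_t$ is a value of $f$ on $X$. They form a reset record with $2Z$ in place of $Z$. As in the proof of Theorem~\ref{thm:upper}, the length of $(y_t)$ is at most $C\Phi(\kappa,2Z)\le2C\Phi(\kappa,Z)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The movement needed in \CONES is governed by how many times the adversary can make the learner repeat a chasing problem. Each repetition uses up time or objective range. A threshold that decays within each phase holds the adversary to this budget, and a cube construction above tangent hyperplanes spends it. The two bounds agree up to a universal constant for every $d\ge2$ and every horizon, curvature, and regret allowance.

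Two questions about access remain. Theorem~\ref{thm:oracle} controls queries but not running time, which depends on the implementation of the chaser. It also requires $R>0$, and we do not know whether the same queries allow optimal movement with nonpositive regret.

\end{document}
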